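# A converse for the polarization of noisy two-user multiple-access channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arıkan's transform converts a two-user multiple-access channel into extremal channels, but in general loses part of the rate region for uniform inputs. Şaşoğlu, Telatar and Yeh asked whether another way of polarizing avoids this loss. It is shown that in general none does, even if the users may apply different, nonlinear, non-recursive transforms to symbols of any size. A channel with binary inputs, finitely many outputs and positive transition probabilities has a lossless polarization if and only if Arıkan's own is lossless. This happens exactly when the inputs are independent given the output, or the channel depends only on their modulo-2 sum. On every other such channel, the asymptotic loss is at least a positive constant that depends on the channel alone. The same holds for every binary-input Gaussian channel, and for almost every finite channel with at least $2q-1$ outputs, where $q$ is the size of the larger input alphabet.

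## I. Introduction

Polarization [1] replaces many uses of a noisy channel by a sequence of channels that are nearly deterministic. Şaşoğlu, Telatar and Yeh [2] showed that a two-user multiple-access channel (MAC) polarizes too, to five extremal channels. Four of these are pairs of perfect or useless single-user channels. The fifth is a *contention* channel, which carries one symbol for whichever user is chosen. The sum rate is preserved, but there are usually too few contention channels to recover the whole dominant face of the rate region. The first question raised at the end of [2] is whether MACs can be polarized in some other way that does not have this loss.

MAC polarization has since been extended to more users [3], to arbitrary alphabets [4] and to general binary operations [5]. A form of the question is repeated in [4]. Monotone chain rules [7], [8] reach every point of the dominant face. They do so by synthesizing single-user channels, with a separate decoding order for each point, and so do not say whether the MAC itself can be decomposed without loss.

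The closest earlier result is due to Nasser and Telatar [6], who found the channels on which *Arıkan's transform* over Abelian groups is lossless. Over a prime field, it preserves the first user's rate bound if and only if $I(X+aW;W|Y)=0$ for some $a$. Their proof uses the Fourier structure of that transform.

In this note we prove a converse that holds for all transforms. We consider uniform inputs, and channels that either have positive transition probabilities or are Gaussian. For binary inputs the answer is complete: where Arıkan's transform loses, every polarization loses. Apart from channels whose dominant face is a single point, only the additive structure of Körner and Marton [9] escapes. For larger alphabets we prove the same converse under a rank condition, which holds for almost every channel with enough outputs.

The argument follows one channel use through the decoding process. If the loss is small, each use has a fixed time before which its output is irrelevant, and after which both of its inputs are essentially known. In neither state does it couple the two users. All contention is therefore created at the moments of transition. But at such a moment a single noisy output influences the synthesized channel, which then cannot be extremal.

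We borrow several tools: extrinsic information [10], the revealing of a sparse random set of variables [11], the conservation law for directed information [12], maximal correlation [13], and reverse hypercontractivity [14] in the form used for converses in [15].

## II. Preliminaries

Let $P\colon\mathcal X\times\mathcal W\to\mathcal Y$ be a MAC whose input alphabets are finite and have at least two letters. The inputs $X,W$ are always independent and uniform. Logarithms are natural, and $\ell:=\log|\mathcal X||\mathcal W|$. As in [2], the quantities
$$
I^{(1)}(P)=I(X;YW),\qquad I^{(2)}(P)=I(W;YX),\qquad I^{(12)}(P)=I(XW;Y)
$$
bound $R_1$, $R_2$ and $R_1+R_2$, and define a region $\mathfrak I(P)$. The width of its dominant face is
$$
K(P):=I^{(1)}(P)+I^{(2)}(P)-I^{(12)}(P)=I(X;W|Y).
$$
We write $\pi_y(x,w)$ for the law of $(X,W)$ given $Y=y$, and $\pi_y(w)$, $\pi_y(x|w)$, etc., for its marginals and conditionals. We call $P$ a *product* channel if $K(P)=0$. A binary-input channel is *additive* if $P(y|x,w)$ depends on the inputs only through $x\oplus w$.

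**Definition 1.** $P$ is *noisy* if either

- $\mathcal Y$ is finite and all $P(y|x,w)$ are positive, or
- $\mathcal X,\mathcal W\subset\mathbb R$, and $Y$ is $X+W$ plus independent standard Gaussian noise.

**Definition 2.** A *scheme* of length $n$ consists of independent random variables $U_1,\dots,U_N,V_1,\dots,V_N$, each uniform on some finite set, a function $X^n$ of $U^N$ that is uniform on $\mathcal X^n$, and a function $W^n$ of $V^N$ that is uniform on $\mathcal W^n$.

There is no restriction on $N$, on the symbol alphabets or on the two maps, which need not be one-to-one. Constant symbols are allowed, so every interleaving of the users is covered.

Let $Y^n$ be the output of $n$ uses of $P$, and put $T_i:=(U_i,V_i)$. The scheme synthesizes the MACs
$$
P_{(i)}\colon\; U_iV_i\to Y^nT^{i-1},\qquad i=1,\dots,N.
$$
By the chain rule, $\sum_iI^{(12)}(P_{(i)})=nI^{(12)}(P)$ and $\sum_iI^{(k)}(P_{(i)})=nI^{(k)}(P)-L_k$ for $k=1,2$, where
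$$
L_1=\sum_iI(U_i;V^N|U^{i-1}V^iY^n),\qquad L_2=\sum_iI(V_i;U^N|V^{i-1}U^iY^n).
$$
We call $L:=L_1+L_2$ the *loss*. The region $\frac1n\sum_i\mathfrak I(P_{(i)})$ approaches $\mathfrak I(P)$ exactly when $L=o(n)$. With $K_i:=K(P_{(i)})=I(U_i;V_i|Y^nT^{i-1})$, we have
$$
\sum_iK_i=nK(P)-L. \tag{1}
$$

**Definition 3.** A distribution is *flat* if it is uniform on its support. The channel $P_{(i)}$ is *$\epsilon$-extremal* if the law of $T_i$ given $(Y^n,T^{i-1})$ has expected total variation distance at most $\epsilon$ from the set of flat distributions. A sequence of schemes *polarizes* $P$ if, for every $\epsilon>0$, the sum of $H(T_i)$ over the channels that are not $\epsilon$-extremal is $o(n)$.

Every deterministic MAC is $0$-extremal, so this definition allows many more limits than the five of [2].

It does allow those five. For a $q$-ary channel close to one of them, each of the posterior entropies $H(U)$, $H(V)$, $H(U|V)$, $H(V|U)$ has mean close to $0$ or to $\log q$, and so is close to that value with high probability. The distributions that attain these values exactly are flat, and compactness gives $\epsilon$-extremality. Hence Arıkan's transform polarizes every MAC over a prime field, by the main theorem of [2].

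## III. The loss

We say that $P$ satisfies the *rank condition* if, for all $w\ne w'$, the $2|\mathcal X|$ functions
$$
y\mapsto\pi_y(x|w),\qquad y\mapsto\pi_y(x|w'),\qquad x\in\mathcal X,
$$
span a space of dimension $2|\mathcal X|-1$, and the same holds with the users exchanged. In other words, the only linear relation among them is that the two families have the same sum.

**Definition 4.** A noisy channel is *rigid* if

- (a) it satisfies the rank condition, or
- (b) it has binary inputs and finitely many outputs, and is neither a product channel nor additive.

In both cases $K(P)>0$. Our main result is the following.

**Theorem 5.** *For every rigid channel $P$ there is a $c>0$ such that every scheme, of any length $n$, satisfies*
$$
\sum_{i:\;P_{(i)}\text{ is $c$-extremal}}K_i\le n\bigl(K(P)-c\bigr).
$$
*In particular, every sequence of schemes that polarizes $P$ has $\liminf L/n\ge c$.*

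**Corollary 6.** *For a noisy channel with binary inputs, the following are equivalent.*

1. *Some sequence of schemes polarizes the channel with $L=o(n)$.*
2. *Arıkan's transform has $L=0$ at every length.*
3. *The channel is a product channel or is additive.*

**Proposition 7.** *The rank condition holds for*

1. *every Gaussian channel with binary inputs;*
2. *the Gaussian channel with $\mathcal X=h_1A$ and $\mathcal W=h_2B$, for any finite $A,B\subset\mathbb R$ of size at least two and almost all gains $(h_1,h_2)$;*
3. *almost every channel on given finite alphabets with $|\mathcal Y|\ge2\max\{|\mathcal X|,|\mathcal W|\}-1$.*

*Proof.* See Appendix B. ∎

We will deduce Theorem 5 from Theorem 12 below, which rests on four lemmas. The first lists the properties of noisy channels that we use. Let
$$
\Lambda(y):=\max_{x,w}P(y|x,w)\Big/\min_{x,w}P(y|x,w),
$$
with densities in the Gaussian case.

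**Lemma 8.** *Let $P$ be noisy.*

1. *$\mathbb E\log^2\Lambda(Y)<\infty$.*
2. *There is a $\kappa\in(0,1)$ with $\pi_y(x,w)\ge\kappa\,\pi_y(x)\pi_y(w)$ for all $x,w,y$.*
3. *For every $\eta>0$ there is a Markov chain $XW-Z-Y$ with $I(XW;Z|Y)\le\eta$ and the following property. For all $\theta,\xi>0$ there is a $b>0$ such that, for every $n$ and every event $E$ determined by $Y^n$,*
$$
\Pr(E)\ge\theta\quad\text{implies}\quad\Pr\bigl[\Pr(E|Z^n)<b\bigr]\le\xi .
$$

*Proof.* See Appendix A. ∎

The second lemma says that no single output matters to an extremal channel. Let $Y_{\sim j}$ denote $Y^n$ with $Y_j$ removed.

**Lemma 9.** *Let $P$ be noisy. For every $\eta>0$ there is an $\epsilon>0$ such that, in any scheme, if $P_{(i)}$ is $\epsilon$-extremal then*
$$
I(T_i;Y_j|T^{i-1}Y_{\sim j})\le\eta\quad\text{for all }j.
$$

*Proof.* Put $O=(T^{i-1},Y_{\sim j})$. Let $\bar p$ be the law of $T_i$ given $O$, and $p$ its law given $(O,Y_j)$. The ratio $p/\bar p$ is a ratio of two mixtures of the numbers $P(Y_j|x,w)$, so it lies between $1/\Lambda(Y_j)$ and $\Lambda(Y_j)$.

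Draw a conditionally independent copy $Y_j'$ of $Y_j$ given $O$, and let $p'$ be the posterior evaluated at $(O,Y'_j)$. Let $d,d'$ be the distances of $p,p'$ from their nearest flat distributions $u,u'$, and let $A,A'$ be the supports of the latter.

Suppose $\Lambda(Y_j),\Lambda(Y_j')\le M$. Then $p\le M^2p'$, and so
$$
u(A\setminus A')\le d+p(A\setminus A')\le d+M^2d' .
$$
Likewise $u'(A'\setminus A)\le d'+M^2d$. The total variation distance $\|u-u'\|$ is the larger of $u(A\setminus A')$ and $u'(A'\setminus A)$. Hence $\|p-p'\|\le(1+M^2)(d+d')$. Since $\bar p$ is the average of $p'$,
$$
\mathbb E\|p-\bar p\|\le\tau:=2(1+M^2)\epsilon+2\Pr[\Lambda(Y)>M].
$$
Finally,
$$
D(p\|\bar p)\le\sum(p-\bar p)\log(p/\bar p)\le2\|p-\bar p\|\log\Lambda(Y_j).
$$
By Cauchy–Schwarz, the mutual information is at most $2(\tau\,\mathbb E\log^2\Lambda(Y))^{1/2}$. Take $M$ large and then $\epsilon$ small. ∎

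Let $S_a$ be side information that reveals each pair $(X_k,W_k)$, with its index, independently with probability $a$. Define
$$
v_j(i,a):=I(U^i;W_j|V^iY^nS_a)+I(V^i;X_j|U^iY^nS_a).
$$
This measures how much one user's symbols help in estimating the other user's $j$th input. The third lemma bounds it at times that may depend on $j$.

**Lemma 10.** *For every $\epsilon>0$ there is a $\delta>0$ with the following property. If a scheme has $L\le\delta n$, and $i_1,\dots,i_n\in\{1,\dots,N\}$ are arbitrary, then $\sum_jv_j(i_j,a)\le\epsilon n$ for some $a\le\epsilon$.*

*Proof.* Number the channel uses so that $i_1\le\dots\le i_n$. Fix $a$ and a set $D\subset\{1,\dots,n\}$, and put $O=(Y^n,S_a)$. Write down the list $V_1,U_1,V_2,U_2,\dots$. Between $U_i$ and $V_{i+1}$ insert, in order, the $W_j$ with $j\in D$ and $i_j=i$. Let $B_1,B_2,\dots$ be the entries other than the $U_i$, and consider
$$
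\sum_{(i,k):\;U_i\text{ precedes }B_k}I(U_i;B_k|U^{i-1}B^{k-1}O).
$$
All the $B_k$ are functions of $V^N$. Summing first over $k$ therefore bounds this sum by
$$
\sum_iI(U_i;V^N|U^{i-1}V^iO)\le L_1+I(U^N;S_a|V^NY^n)\le L_1+an\log|\mathcal X| .
$$
Summing first over $i$, and keeping only the inserted entries, we conclude that
$$
\sum_{j\in D}I(U^{i_j};W_j|V^{i_j}OD_j)\le L_1+an\log|\mathcal X|,
$$
where $D_j$ lists the $k\in D$ with $k<j$ together with their $W_k$.

Now let $D$ contain each index independently with probability $b$. Averaging gives
$$
b\sum_{j=1}^nI(U^{i_j};W_j|V^{i_j}OD_j)\le L_1+an\log|\mathcal X| .
$$
Removing $D_j$ from the conditioning increases the $j$th mutual information by at most $I(D_j;W_j|V^{i_j}O)$. Since $(S_a,D_j)$ can be generated from $S_{a+b}$, this increase is at most
$$
H(W_j|V^{i_j}Y^nS_a)-H(W_j|V^{i_j}Y^nS_{a+b}).
$$
Adding the corresponding bound for the other user, we obtain
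$$
\frac1n\sum_jv_j(i_j,a)\le\frac{\delta+a\ell}{b}+h(a)-h(a+b), \tag{2}
$$
where
$$
h(a):=\frac1n\sum_j\bigl[H(W_j|V^{i_j}Y^nS_a)+H(X_j|U^{i_j}Y^nS_a)\bigr]\in[0,\ell].
$$
For an integer $r\ge2$, let $a_k=r^{k-r-1}$ for $0\le k\le r$, and let $\delta=a_0$. Some $k<r$ has $h(a_k)-h(a_{k+1})\le\ell/r$. With $a=a_k\le1/r$ and $b=(r-1)a_k$, the right side of (2) is at most $(1+2\ell)/(r-1)$. Take $r$ large. ∎

The last lemma is where rigidity enters. It says that once an output has become relevant, a little side information determines both inputs.

**Lemma 11.** *Let $P$ be rigid, let $\eta\in(0,1)$, and let $Z$ be as in Lemma 8. There is an $\epsilon\in(0,1)$ such that, in any scheme, if*
$$
a\le\epsilon,\qquad v_j(i,a)\le\epsilon\qquad\text{and}\qquad I(T^i;Y_j|Y_{\sim j})>\eta,
$$
*then $H(X_jW_j|T^iZ^nS_\eta)\le\eta$.*

We prove it in Section IV.

**Theorem 12.** *Let $P$ be rigid and $0<\eta<\min\{1,I^{(12)}(P)\}$. There is a $\delta>0$ such that every scheme with $L\le\delta n$ satisfies*
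$$
\sum_{i\in\mathcal E}K_i\le(8+4\ell)\eta n,
$$
*where $\mathcal E$ is the set of $i$ for which $P_{(i)}$ is $\delta$-extremal.*

*Proof.* Take $Z$ and $\epsilon$ from Lemma 11. Choose $\delta$ so that Lemma 10 holds with $\epsilon\eta$ in place of $\epsilon$, and so that the conclusion of Lemma 9 holds for $\delta$-extremal channels.

As $i$ runs from $0$ to $N$, the quantity $I(T^i;Y_j|Y_{\sim j})$ increases from $0$ to $I^{(12)}(P)$. Let $i_j$ be the first $i$ at which it exceeds $\eta$. Number the channel uses so that $i_1\le\dots\le i_n$, and put
$$
J_i:=\{j:i_j<i\},\qquad\Gamma_i:=(X_{J_i},W_{J_i}).
$$

We first show that the outputs outside $J_i$ can be withheld. Let $k_j=i_j$ if $i_j\in\mathcal E$, and $k_j=i_j-1$ otherwise. By Lemma 9, $I(T^{k_j};Y_j|Y_{\sim j})\le2\eta$ in both cases. Each $J_i$ is an initial segment, so
$$
\begin{aligned}
\sum_{i\in\mathcal E}I(T_i;Y^n|T^{i-1}Y_{J_i})
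&=\sum_j\ \sum_{i\in\mathcal E,\ i\le i_j}I(T_i;Y_j|T^{i-1}Y^{j-1})\\
&\le\sum_jI(T^{k_j};Y_j|Y^{j-1})\\
&\le\sum_jI(T^{k_j};Y_j|Y_{\sim j})\le2\eta n .
\end{aligned}\tag{3}
$$
The last line uses the independence of $Y_1,\dots,Y_n$.

We next show that the inputs in $J_i$ can be revealed. By Lemma 10, there is an $a\le\epsilon$ with $v_j(i_j,a)\le\epsilon$ for all but $\eta n$ values of $j$. Lemma 11 then gives
$$
\sum_jH(X_jW_j|T^{i_j}Z^nS_\eta)\le(1+\ell)\eta n.
$$
We also have $I(T^N;Z^nS_\eta|Y^n)\le(1+\ell)\eta n$. Therefore
$$
\begin{aligned}
\sum_iI(T_i;\Gamma_i|T^{i-1}Y^n)
&\le I(T^N;Z^nS_\eta|Y^n)+\sum_j\sum_{i>i_j}I(T_i;X_jW_j|T^{i-1}X^{j-1}W^{j-1}Y^nZ^nS_\eta)\\
&\le I(T^N;Z^nS_\eta|Y^n)+\sum_jH(X_jW_j|T^{i_j}Z^nS_\eta)\\
&\le2(1+\ell)\eta n .
\end{aligned}\tag{4}
$$

Let $O_i=(T^{i-1},Y_{J_i})$ and $g_i=I(T_i;Y^n\Gamma_i|O_i)$. By (3) and (4), $\sum_{i\in\mathcal E}g_i\le(4+2\ell)\eta n$.

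Conditioning on $(T^{i-1},\Gamma_i)$ fixes a function of $U^N$ and a function of $V^N$, and so leaves the users independent. Given $\Gamma_i$, the outputs $Y_{J_i}$ say nothing further about them. Thus $I(U_i;V_i|O_i\Gamma_i)=0$.

Adding a variable $B$ to the conditioning changes $I(U_i;V_i|O_i)$ by at most $I(T_i;B|O_i)$. Taking $B=\Gamma_i$ gives $I(U_i;V_i|O_i)\le g_i$. Taking $B=Y^n$ then gives $K_i\le2g_i$. ∎

*Proof of Theorem 5.* In Theorem 12 choose $\eta$ with $(8+4\ell)\eta\le K(P)/2$, and let $c=\min\{\delta,K(P)/2\}$. The bound follows from that theorem if $L\le\delta n$, and from (1) otherwise. Since $K_i\le H(T_i)$, the remaining channels of a polarizing sequence contribute $o(n)$ to (1). Hence $L\ge cn-o(n)$. ∎

*Proof of Corollary 6.* Statement 2 implies statement 1 by [2]. Statement 1 implies statement 3 by Theorem 5 and Proposition 7.

That 3 implies 2 is contained in [6], and is also easy to see directly. On a product channel, $U^n$ and $V^n$ are independent given $Y^n$. On an additive channel, linearity makes each of $U^n$ and $V^n$ independent of $(U^n\oplus V^n,Y^n)$. In either case all terms of $L_1$ and $L_2$ vanish. ∎

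## IV. A single channel use

This section proves Lemma 11. We begin with the situation that arises when all outputs but one have been fixed.

Let $(X_0,W_0,Y_0)$ be one use of $P$. Let $(X_k,W_k)$, $1\le k\le m$, be pairs independent of it and of each other, each with law $\pi_{y_k}$ for some $y_k$. Write $\mathbf X=(X_0,\dots,X_m)$ and $\mathbf W=(W_0,\dots,W_m)$. Let $F$ and $G$ be finite-valued, and obtained from $\mathbf X$ and $\mathbf W$ respectively through independent channels. Put
$$
v:=I(F;W_0|GY_0)+I(G;X_0|FY_0).
$$

**Lemma 13.** *Let $P$ be rigid. For every $\xi>0$ there is a $\delta>0$, depending only on $P$ and $\xi$, such that $v\le\delta$ implies*
$$
H(X_0W_0|FG)\notin(\xi,\ell-\xi).
$$

*Proof.* Let $\lambda$, $\nu$ and $\mu$ be the laws of $X_0$ given $F$, of $W_0$ given $G$, and of $(X_0,W_0)$ given $(F,G)$. Take any sequence of systems with $v\to0$ along which $(\lambda,\nu,\mu)$ converges in law. Let $\Sigma$ be the support of the limit. By compactness, it is enough to show that in the limit either $\mu$ is almost surely uniform, or it is almost surely a point mass.

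We first establish two properties of $\Sigma$. Given $(F,G)$ and $Y_0=y$, the law of $W_0$ is proportional to $\sum_x\mu(x,w)\pi_y(x,w)$. Given only $G$ and $Y_0=y$, it is proportional to $\nu(w)\pi_y(w)$, because $X_0$ is independent of $(W_0,G)$.

By Pinsker's inequality, the expected distance between these two laws tends to zero. Its conditional mean given $(F,G)$ is a bounded continuous function of $(\mu,\nu)$, which must then vanish on $\Sigma$. Now $\pi_y$ is positive, and continuous in $y$ in the Gaussian case. Arguing in the same way for $X_0$, we find that every point of $\Sigma$ satisfies
$$
\sum_x\mu(x,w)\pi_y(x|w)=c_y\,\nu(w),\qquad\sum_w\mu(x,w)\pi_y(w|x)=c'_y\,\lambda(x) \tag{5}
$$
for all $x,w,y$, with some $c_y,c'_y>0$ depending on the point. In particular, $\lambda$ and $\nu$ have the same supports as the marginals of $\mu$.

The second property is the following.

$(*)$ *If $\lambda_0$ and $\nu_0$ lie in the supports of the limit laws of $\lambda$ and $\nu$, then $(\lambda_0,\nu_0,\mu)\in\Sigma$ for some $\mu$.*

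To see this, let $\varphi,\psi$ be continuous and $[0,1]$-valued, with $\varphi(\lambda_0)=\psi(\nu_0)=1$. The means of $\varphi(\lambda)$ and $\psi(\nu)$ eventually exceed some $\theta>0$. By part 2 of Lemma 8 and by Lemma 14 in Appendix A, there is a fixed $b>0$ such that $\mathbb E[\psi(\nu)|\mathbf X]\ge b$ outside an event of probability $\theta/2$. Hence $\mathbb E\,\varphi(\lambda)\psi(\nu)\ge b\theta/2$. Every neighborhood of $(\lambda_0,\nu_0)$ thus has positive limiting probability, and $(*)$ follows since $\Sigma$ is compact.

*Case (a): the rank condition.* Consider a point of $\Sigma$ at which $\nu$ is not a point mass. For distinct $w,w'$ in its support, (5) gives
$$
\sum_x\frac{\mu(x,w)}{\nu(w)}\pi_y(x|w)=\sum_x\frac{\mu(x,w')}{\nu(w')}\pi_y(x|w')\quad\text{for all }y.
$$
The rank condition forces all the coefficients to be equal, so $\mu(x,w)=\nu(w)/|\mathcal X|$. Then $\lambda$ has full support, and the same argument gives $\mu(x,w)=\lambda(x)/|\mathcal W|$. Thus $\lambda$, $\nu$ and $\mu$ are uniform.

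By symmetry, at each point of $\Sigma$ the three laws are all uniform or all point masses. By $(*)$, only one of these alternatives occurs.

*Case (b): binary inputs.* Write the inputs as $\pm1$. Choose $y^*$ so that the correlation coefficient $\rho$ of $\pi_{y^*}$ has the largest absolute value. Then $0<|\rho|<1$.

Let $\mathbb E^*$ denote expectation given $Y_0=y^*$. Under this law the pairs $(X_k,W_k)$ are independent, with correlations $\rho_0=\rho$ and $|\rho_k|\le|\rho|$. Let $\bar X_k,\bar W_k$ be the inputs normalized to mean zero and variance one, and put
$$
f=\mathbb E^*[\bar X_0|F],\qquad g=\mathbb E^*[\bar W_0|G].
$$
Since $y^*$ has positive probability and $v\to0$, we have $\mathbb E^*[\bar W_0|FG]-g\to0$ in mean. Therefore
$$
\mathbb E^*fg=\mathbb E^*f\bar W_0+o(1)=\rho\,\mathbb E^*f\bar X_0+o(1)=\rho\,\mathbb E^*f^2+o(1).
$$
Likewise $\mathbb E^*fg=\rho\,\mathbb E^*g^2+o(1)$. Along a subsequence, $\mathbb E^*f^2$ and $\mathbb E^*g^2$ have a common limit $\sigma$, and $\mathbb E^*fg\to\rho\sigma$.

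For $A\subset\{0,\dots,m\}$ let $f_A=\mathbb E^*f\prod_{k\in A}\bar X_k$, and define $g_A$ analogously. Then $f_\emptyset=g_\emptyset=0$, and
$$
\mathbb E^*fg=\sum_Af_Ag_A\prod_{k\in A}\rho_k .
$$
With $t=\frac12\sum_{|A|=1}(f_A^2+g_A^2)$, Bessel's inequality gives
$$
|\rho|\sigma\le|\rho|t+\rho^2(\sigma-t)+o(1).
$$
Hence $t\to\sigma$, that is, $f$ and $g$ are asymptotically linear. Since $f_{\{0\}}=\mathbb E^*f^2$,
$$
f=\sigma\bar X_0+f'+o(1)\quad\text{in }L^2,\qquad\text{with $f'$ independent of $X_0$}. \tag{6}
$$

By Bayes' rule, $f$ is a continuous one-to-one function of $\lambda$, which vanishes when $\lambda$ is uniform. Also, the law of $\lambda$ given $X_0=x$ is unaffected by conditioning on $Y_0$, and has density $2\lambda(x)$ with respect to the unconditional law.

Suppose $\sigma=0$. Then $\lambda$ and $\nu$ are uniform in the limit. By (5) and Lemma 15 in Appendix C, so is $\mu$.

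Suppose $\sigma>0$. By (6), the limit laws of $f$ given $X_0=1$ and given $X_0=-1$ are distinct translates of one compactly supported law. Neither can be absolutely continuous with respect to the other. So each density $2\lambda(x)$ vanishes with positive probability. In other words, *both* point masses lie in the support of the limit law of $\lambda$.

If some $\nu_0$ in the support of the limit law of $\nu$ were not a point mass, $(*)$ would pair it with each of them. Then (5) would give constants $k_+,k_-$ with
$$
\pi_y(x|+)=k_x\,\pi_y(x|-)\quad\text{for all }x,y .
$$
If $k_+=k_-$, both equal $1$. Otherwise the equation $\sum_xk_x\pi_y(x|-)=1$ determines $\pi_y(\cdot|-)$. Neither conditional law then depends on $y$, so both are uniform. In either case $P$ is a product channel, which is excluded.

Hence $\nu$ is almost surely a point mass. By symmetry so is $\lambda$, and therefore so is $\mu$. ∎

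Lemma 13 allows the choice between "known" and "unknown" to depend on the other outputs. We remove this dependence by resampling them.

*Proof of Lemma 11.* Take any sequence of schemes and indices with $a\to0$, $v_j(i,a)\to0$ and $I(T^i;Y_j|Y_{\sim j})>\eta$. By Fano's inequality, it suffices to estimate $(X_j,W_j)$ from $(T^i,Z^n,S_\eta)$ with vanishing error probability.

Let $S$ be $S_a$ with position $j$ omitted, and let $C=(Y_{\sim j},S)$. For each value of $C$ we are in the setting of Lemma 13, with $F=U^i$, $G=V^i$ and position $j$ in the role of position $0$. The revealed pairs are constants. Denote by $v(C)$ and $h(C)$ the resulting values of $v$ and $H(X_0W_0|FG)$.

We have $(1-a)\,\mathbb Ev(C)=v_j(i,a)\to0$. By Lemma 13, the distance of $h(C)$ from $\{0,\ell\}$ tends to zero in probability. By data processing,
$$
\ell-\mathbb Eh(C)\ge I(T^i;Y_j|Y_{\sim j})>\eta.
$$
Let $E=\{h(C)\le\ell/2\}$ and $\theta=\eta/(3\ell)$. Then $\Pr(E)\ge2\theta$ eventually, and the MAP estimate $\phi(T^i,C)$ of $(X_j,W_j)$ satisfies
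$$
\Pr[E,\ \phi\text{ errs}]\le\mathbb E[h(C)1_E]\to0. \tag{7}
$$
Call $S$ *good* if $\Pr(E|S)\ge\theta$. This has probability at least $\theta$.

Consider a receiver that holds $(T^i,Z^n,S)$. It draws a fresh output sequence from the law of $Y^n$ given $Z^n$, $S$ and the event $E$, and applies $\phi$ to it. The true $Y^n$ is independent of $(T^N,S)$ given $Z^n$. So for any $b>0$,
$$
\Pr[\text{the receiver errs},\ \Pr(E|Z^nS)\ge b]\le\Pr[E,\ \phi\text{ errs}]/b. \tag{8}
$$
Given $S$, the event $E$ depends only on the outputs at unrevealed positions, where the pairs $(Z_k,Y_k)$ are still i.i.d. Part 3 of Lemma 8 thus gives, for each $\xi>0$, a fixed $b$ with
$$
\Pr[S\text{ is good},\ \Pr(E|Z^nS)<b]\le\xi.
$$
Together with (7) and (8), and since $\xi$ is arbitrary, this shows that
$$
\Pr[S\text{ is good and the receiver errs}]\to0 .
$$

It remains to find a good $S$. Fix $r$. Once $ra\le\eta$, the receiver can generate from $S_\eta$ a list of $r$ copies of $S$ with independent revealed sets. It uses the first good one.

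An erasure channel that reveals its input with probability $a$ has maximal correlation $\sqrt a$, and maximal correlation does not increase under independent repetition [13]. Hence $\Pr[S\text{ is good}\,|X^nW^n]$ has variance at most $a$. The probability that no copy is good is then at most $(1-\theta/2)^r+4a/\theta^2$.

The optimal error probability therefore has limit superior at most $(1-\theta/2)^r$ for every $r$. ∎

## V. Discussion

On a rigid channel, the loss observed in [2] belongs to the channel and not to the transform. Larger kernels, nonlinear kernels and growing symbol alphabets cannot bring it below $c$. This does not limit the rates attainable with polar codes, since each point of the dominant face can be reached separately [7], [8]. It shows that no single decomposition into extremal channels gives all of them.

The result also applies to more than two users. Divide them into two groups, and regard each group as one user. A polarizing sequence for the original channel is then one for a two-user channel. If the latter is rigid, the rate bounds of the two groups together lose at least $c$.

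Several questions remain. The constant $c$ comes from a compactness argument, and we do not know the smallest achievable loss. For non-binary inputs we give only a sufficient condition for loss. Finally, channels with zero transition probabilities are not covered. The OR channel, for example, is already extremal in the broad sense of Definition 3. We do not know whether it can be converted without loss into the five extremal channels of [2].

## Appendix A: Proof of Lemma 8

We use the following case of reverse hypercontractivity [14, Corollary 1.11]. On a product of finite probability spaces, let $\mathsf T$ be the operator that resamples each coordinate independently with probability $\kappa\in(0,1)$. Then
$$
\mathbb E\log\mathsf Tg\ge\kappa^{-1}\log\mathbb Eg^\kappa \tag{9}
$$
for positive $g$, and by a limit for nonnegative $g$.

**Lemma 14.** *Let $(A_k,B_k)$, $1\le k\le n$, be independent finite-valued pairs, each with $p(a,b)\ge\kappa\,p(a)p(b)$. Let $g(B^n)\in[0,1]$ have mean at least $\theta>0$. Then, for $t\in(0,1)$,*
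$$
\Pr\bigl[\mathbb E(g|A^n)<t\bigr]\le\frac{\log(1/\theta)}{\kappa\log(1/t)} .
$$

*Proof.* The channel $p(b|a)$ is the channel $(p(b|a)-\kappa p(b))/(1-\kappa)$, whose output has law $p(b)$, followed by resampling with probability $\kappa$. By Jensen's inequality, (9) and $g^\kappa\ge g$,
$$
\mathbb E\log\mathbb E(g|A^n)\ge\mathbb E\log\mathsf Tg\ge\kappa^{-1}\log\theta.
$$
Apply Markov's inequality to $-\log\mathbb E(g|A^n)$. ∎

*Proof of Lemma 8.* Part 1 is clear for finite outputs. In the Gaussian case $\log\Lambda(y)=O(1+|y|)$.

For part 2, the ratios
$$
\frac{\pi_y(x,w)\,\pi_y(x',w')}{\pi_y(x,w')\,\pi_y(x',w)}
$$
are bounded below by some $\kappa\in(0,1)$. In the Gaussian case they equal $e^{-(x-x')(w-w')}$. Clear the denominator and sum over $x',w'$.

For part 3, we construct $Z$ with a small parameter $s$. In both constructions $I(XW;Z|Y)=I(XW;Z)-I(XW;Y)\to0$ as $s\to0$.

If $\mathcal Y$ is finite, give $Z$ the transition probabilities $(P(z|x,w)-sP_Y(z))/(1-s)$. Obtain $Y$ by replacing $Z$, with probability $s$, by a fresh sample from $P_Y$. Lemma 14 applies with $\kappa=s$.

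In the Gaussian case, let $Z$ have noise variance $1-s$, and obtain $Y$ by adding noise of variance $s$. A compactly supported law convolved with a Gaussian satisfies a Poincaré inequality [16, Theorem 1.2]. Such inequalities tensorize, so there is an $M$, independent of $n$, that bounds the variance of every $1$-Lipschitz function of $Z^n$.

The set $A=\{z:\Pr(E|Z^n=z)\ge\theta/2\}$ has probability at least $\theta/2$. The Euclidean distance $d$ from $Z^n$ to $A$ therefore satisfies $\mathbb Ed^2\le M+2M/\theta$. By Cauchy–Schwarz,
$$
\Pr(E|Z^n=z')^2\le\Pr(E|Z^n=z)\,e^{|z-z'|^2/s}.
$$
Hence $\Pr(E|Z^n)\ge\frac14\theta^2e^{-d^2/s}$, and Markov's inequality for $d^2$ completes the proof. ∎

## Appendix B: Proof of Proposition 7

For a Gaussian channel, $\pi_y(x|w)=g_x(y-w)$, where
$$
g_x(u)=\frac{e^{ux-x^2/2}}{\sum_{x'}e^{ux'-x'^2/2}}.
$$

With binary inputs, the functions in the rank condition span the same space as $1$, $(1+be^{ty})^{-1}$ and $(1+b'e^{ty})^{-1}$, where $t\neq0$ and $b\ne b'$ are positive. As rational functions of $e^{ty}$ the last two have different poles, so the three are independent. This proves part 1.

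For part 2, consider relations
$$
\sum_xa_xg_x(u)=\sum_xb_xg_x(u-d)\quad\text{for all }u.
$$
Suppose nontrivial ones exist for a sequence $d\to\infty$. Subtract a constant so that $b_{\min\mathcal X}=0$, normalize $(a,b)$ to unit length, and pass to a limit. The $g_x$ are linearly independent, and $g_x(u)$ tends to $1\{x=\min\mathcal X\}$ as $u\to-\infty$. Holding $u$ fixed therefore gives $a=0$. Holding $u-d$ fixed then gives $b=0$, a contradiction.

So the rank is $2|\mathcal X|-1$ for some $d$. A nonzero minor of this size, at fixed sample points $u$, is a real-analytic function of $d$ and has only countably many zeros. For each $h_1\ne0$, the condition on $\pi_y(x|w)$ thus fails for only countably many $h_2$. Exchange the users and apply Fubini's theorem.

For part 3, fix $w\ne w'$. The minors in question are rational functions of $P$, so it suffices to find one positive channel for which the rank is full. Let $q=|\mathcal X|$. Pairs of distributions on $\mathcal X$ span an affine space of dimension $2q-2$. Since $|\mathcal Y|\ge2q-1$, we can choose positive pairs $(a_y,b_y)$ that span this space affinely and average to the uniform pair. Set
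$$
P(y|x,w)=q\,a_y(x)/|\mathcal Y|,\qquad P(y|x,w')=q\,b_y(x)/|\mathcal Y|,
$$
and choose the remaining transitions positive. Then $\pi_y(\cdot|w)=a_y$ and $\pi_y(\cdot|w')=b_y$, as required. There are finitely many pairs $w,w'$, and the other user is treated in the same way. ∎

## Appendix C

**Lemma 15.** *Let $P$ have binary inputs, finitely many outputs and positive transition probabilities. If a nonconstant function $\varphi(X,W)$ satisfies*
$$
\mathbb E[\varphi|WY]=\mathbb E[\varphi|Y]=\mathbb E[\varphi|XY],
$$
*then $P$ is additive.*

*Proof.* Write the inputs as $\pm1$. For a given $y$, let $s$ be the slope of $w\mapsto\mathbb E[X|w,y]$, and $s'$ the slope of $x\mapsto\mathbb E[W|x,y]$. The product $ss'$ is the squared correlation of $\pi_y$, so $0\le ss'<1$.

If $\varphi=\alpha x+\beta w+\text{const}$, then $\alpha s+\beta=0=\beta s'+\alpha$, which forces $\alpha=\beta=0$. So $\varphi$ has a term in $xw$. After scaling and adding a constant, we may assume
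$$
\varphi=(x+\beta)(w+\alpha).
$$
With $c=\mathbb E[\varphi|y]$, $p=1-\alpha^2$ and $r=1-\beta^2$, the hypothesis becomes
$$
\mathbb E[X+\beta|w,y]=s(w-\alpha),\qquad\mathbb E[W+\alpha|x,y]=s'(x-\beta),\qquad c=ps=rs'. \tag{10}
$$

Suppose $|\alpha|\ge1$. Since $|\mathbb E[W|x,y]|<1$, both values of $s'(x-\beta)$ are nonzero and have the sign of $\alpha$. Hence $|\beta|>1$, and by symmetry $|\alpha|>1$. Comparing the two values gives
$$
\frac{|\beta|+1}{|\beta|-1}<\frac{|\alpha|+1}{|\alpha|-1}.
$$
By symmetry the opposite inequality also holds, which is impossible. The same argument excludes $|\beta|\ge1$. Thus $p,r>0$.

Let $A=\mathbb E[X+\beta|y]$ and $B=\mathbb E[W+\alpha|y]$. Averaging (10) gives $A=s(B-2\alpha)$ and $B=s'(A-2\beta)$, so
$$
A=-\frac{2s(\alpha+\beta s')}{1-ss'},\qquad B=-\frac{2s'(\beta+\alpha s)}{1-ss'}. \tag{11}
$$
It follows that
$$
\beta pA+\alpha rB+4\alpha\beta c=c(\alpha A+\beta B)=-\frac{2ss'}{1-ss'}\bigl(\beta^2p+\alpha^2r+2\alpha\beta c\bigr)\le0,
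$$
where the inequality holds because $c^2=pr\,ss'\le pr$.

Now average over $y$. The inputs are independent and uniform, so $A$, $B$ and $c$ have means $\beta$, $\alpha$ and $\alpha\beta$. We obtain
$$
\beta^2p+\alpha^2r+4\alpha^2\beta^2\le0,
$$
and hence $\alpha=\beta=0$. By (11), every $\pi_y$ has uniform marginals. Therefore $\pi_y(x,w)$, and with it $P(y|x,w)$, depends on the inputs only through $xw$. ∎

## References

[1] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, 2009.

[2] E. Şaşoğlu, E. Telatar and E. Yeh, "Polar codes for the two-user multiple-access channel," arXiv:1006.4255.

[3] E. Abbe and E. Telatar, "Polar codes for the $m$-user MAC," arXiv:1002.0777.

[4] R. Nasser and E. Telatar, "Polar codes for arbitrary DMCs and arbitrary MACs," arXiv:1311.3123.

[5] R. Nasser, "Ergodic theory meets polarization. II: A foundation of polarization theory," arXiv:1406.2949.

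[6] R. Nasser and E. Telatar, "Fourier analysis of MAC polarization," arXiv:1501.06076.

[7] E. Arıkan, "Polar coding for the Slepian–Wolf problem based on monotone chain rules," *Proc. IEEE ISIT*, 2012.

[8] H. Mahdavifar, M. El-Khamy, J. Lee and I. Kang, "Achieving the uniform rate region of general multiple access channels by polar coding," arXiv:1407.2990.

[9] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[10] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[11] A. Montanari, "Estimating random variables from random sparse observations," *European Trans. Telecommunications*, 2008.

[12] J. L. Massey and P. C. Massey, "Conservation of mutual and directed information," *Proc. IEEE ISIT*, 2005.

[13] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

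[14] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, 2013; arXiv:1108.1210.

[15] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," *Mathematical Statistics and Learning*, vol. 2.

[16] J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt, "Functional inequalities for Gaussian convolutions of compactly supported measures: Explicit bounds and dimension dependence," *Bernoulli*, 2018; arXiv:1507.02389.
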